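# Update-Norm Scheduling in Federated Learning with Noisy Downlinks: Error Floors and Exact Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wireless federated learning (FL) can save uplink resources by averaging only the models that changed most during local training. We ask what this rule does to Gaussian downlink noise, and show that it gives the aggregated noise a mean that points uphill. Let $\sigma^2$ be the noise variance and $\gamma$ the total step size of a round. Suppose the losses are smooth and strongly convex, local gradients are within $\mathcal O(\sigma)$ of the global gradient, uplink noise is $\mathcal O(\sigma)$, the schedules vary slowly, and $\gamma$ is small. Then the excess loss has exact order $\sigma^2/\gamma^2$ when the largest updates are scheduled, $\sigma^2/\gamma$ under random scheduling, and $\sigma^2$ when the smallest updates are scheduled. We then study the usual power rule $\sigma\propto\gamma\propto1/t$, for users with exact gradients of one smooth loss that may be non-convex. Under growth and nondegeneracy conditions, the model almost surely approaches the Karush–Kuhn–Tucker points of $\min F$ subject to $\|\nabla F\|\ge\kappa$, where $\kappa>0$ is explicit. On a positive definite quadratic with distinct eigenvalues, it stops at an explicit distance from the optimum along the top Hessian eigenvector.**

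***Index Terms*—Federated learning, user scheduling, noisy downlink, power control, stochastic approximation.**

## I. Introduction

In wireless FL, each user receives its own noisy copy of the global model over the downlink (DL). It trains that copy and returns it to the base station (BS) over the uplink (UL). Convergence analyses rely on the DL errors having zero mean after aggregation.

Mu, Garg and Ratnarajah [1] study this setting in a massive MIMO cell. Their bound leads them to recommend a noise variance proportional to the squared learning rate. Their algorithm also contains an $l_2$-norm scheduler, in which only the users whose weights moved furthest from the received copy upload their models. The bound is derived for full participation, and the scheduler is evaluated by simulation.

These two parts interact. A user whose copy was displaced to a steeper part of the loss makes a larger update. It is therefore more likely to be scheduled, and its upload still contains most of the displacement. This paper asks: *where does norm-based scheduling take the model when the DL is noisy?*

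### A. Related work

*1) Imperfect links:* Wei and Shen [2] prove that a signal-to-noise ratio (SNR) growing as $t^2$ preserves the $\mathcal O(1/t)$ rate for model uploads, under full or uniformly random participation. They also analyze uploads of model differences. Further bounds for noisy links appear in [3], [4]. In these works the participants are chosen independently of the DL noise.

*2) Scheduling:* Amiri *et al.* [5] propose scheduling by update norm with an error-free DL. Their convergence theorem models the scheduler as uniformly random. Gradient-norm selection with exact links is studied in [6]. Cho *et al.* [7] bound the bias that selection causes through data heterogeneity. The bias found here is present even when all users have the same data.

*3) Selection and sharpness:* Averaging the best of several Gaussian perturbations is the basic step of an evolution strategy. Our constant $\chi$ and the linear-score calculation in Lemma 3 come from that theory [8]. Sharpness-aware minimization [9] is known to align the gradient with the top Hessian eigenvector and to decrease the top eigenvalue [10]. The scheduler studied here has the opposite preference among minima.

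We are not aware of an earlier analysis of the dependence between the scheduled set and the DL noise. Table I summarizes the comparison.

### B. Contributions

1) *Three error floors:* For strongly convex losses, small steps and gradient deviations of order at most $\sigma$, we give matching upper and lower bounds for three schedulers (Theorem 2). At fixed power this covers every instance with uniformly bounded heterogeneity and mini-batch noise.

2) *The problem that is actually solved:* For identical users under the $t^2$ power rule, and under a nondegeneracy condition, we characterize all limit points (Theorem 4). None of them is a stationary point of the loss. We then find the exact limit for quadratics and prove a preference for sharp minima (Corollaries 5 and 6).

3) *Power design:* For identical strongly convex users with a $1/t$ learning rate, the three schedulers need SNR growth $t^3$, $t^2$ and $t$ to reach error $1/t$. Thus the power law of [1], [2] does not extend to norm-based scheduling.

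**TABLE I.** Comparison with earlier analyses.

| Work | Noisy DL | Scheduler in the analysis | Result |
|---|---|---|---|
| [1] | yes | full participation | upper bound |
| [2], [3] | yes | full or uniformly random | upper bounds |
| [5] | no | uniformly random | upper bound |
| [6], [7] | no | gradient norm or loss | upper bounds |
| This paper | yes | update norm | matching bounds, almost sure limits |

*Organization:* Section II gives the model, Section III the results, and Section IV examples and design consequences. Section V concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $x_+=\max(x,0)$, and $\phi$ is the standard normal density. For the global loss $F$ we write $G=\|\nabla F\|$. Where $G>0$, we put
$$n=\nabla F/G,\qquad b=\|\nabla G\|,\qquad\text{so that }\nabla G=\nabla^2F\,n .$$
$\mathbb E_r$ denotes expectation given the history before round $r$.

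## II. System Model

There are $N$ equally weighted users, and $N_0$ of them are scheduled, where $1\le N_0<N$. The global model in round $r$ is $w_r\in\mathbb R^W$, and $w_0$ is deterministic. As in [1], each link is represented by additive Gaussian effective noise.

All vectors $z_r^k$ and scalars $\nu_r^k$ below are independent standard Gaussians. Mini-batches are drawn independently of them, and we condition on the mini-batches throughout.

### A. Downloading

User $k$ receives $w_{r,0}^k=w_r+\sigma_rz_r^k$. The DL SNR is proportional to $\sigma_r^{-2}$.

### B. Local training

With mini-batch losses $f_{r,j}^k$ and positive learning rates $\eta_{r,j}$, the user computes
$$w_{r,j+1}^k=w_{r,j}^k-\eta_{r,j}\nabla f_{r,j}^k(w_{r,j}^k),\qquad 0\le j<S_r .$$
The total step size and the normalized update are
$$\gamma_r=\sum_j\eta_{r,j},\qquad u_r^k=\frac{w_{r,0}^k-w_{r,S_r}^k}{\gamma_r}.$$

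### C. Scheduling

The BS observes the scores $s_r^k=\|u_r^k\|+\rho\sigma_r\nu_r^k$. The case $\rho=0$ is the rule of [1], and $\rho>0$ allows noisy reports. We consider three choices of the scheduled set $\mathcal N_r$, with ties broken by index.

- *Largest:* the $N_0$ highest scores.
- *Smallest:* the $N_0$ lowest scores.
- *Independent:* any choice that, given the past, is independent of the noise in round $r$. Here $N_0=N$ is also allowed.

### D. Uploading and aggregation

The BS forms
$$w_{r+1}=\frac1{N_0}\sum_{k\in\mathcal N_r}w_{r,S_r}^k+\tau_r\sigma_rz_r^0,\qquad 0\le\tau_r\le\tau, \tag{1}$$
where the last term is the UL noise. The aggregated DL noise is $\sigma_r\bar z_r$, with
$$\bar z_r=\frac1{N_0}\sum_{k\in\mathcal N_r}z_r^k .$$

## III. Downlink Noise under Scheduling

### A. Error floors for strongly convex losses

**Assumption 1.** *(Smoothness and convexity):* $F$ and all $f_{r,j}^k$ are $C^2$, with Hessians between $\mu I$ and $LI$, where $\mu>0$. The minimum of $F$ is $F^*=F(w^*)$.

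**Assumption 2.** *(Gradient deviation):* $\|\nabla f_{r,j}^k(w)-\nabla F(w)\|\le B\sigma_r$ for all $w,r,j,k$.

**Assumption 3.** *(Slow schedules):* $\gamma_r,\sigma_r>0$ and $\sum_r\gamma_r=\infty$. There are constants $a<\mu$ and $a'$ such that, for all large $r$,
$$1\le\frac{\sigma_r}{\sigma_{r+1}}\le1+a\gamma_r,\qquad 1\le\frac{\gamma_r}{\gamma_{r+1}}\le1+a'\gamma_r .$$

When the power is bounded, as for the saturating ramp implemented in [1], Assumption 2 only asks for uniformly bounded deviations. It then holds for $l_2$-regularized logistic regression on arbitrary finite local datasets. When $\sigma_r\to0$, it requires the deviations to vanish too.

Assumption 3 holds for constant schedules. It also holds for the learning rate $\beta_0/(t+\beta_1)$ of [1], with $\beta_0>1/\mu$ and eventually constant $S_r$, under either the ramp or $\sigma_r\propto\gamma_r$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. There are $c_0,K,\bar\gamma>0$, depending only on $N,W,\mu,L,B,\rho$, such that if $\gamma_r\le\bar\gamma$ and $G(w_r)\ge K\sigma_r$, then*
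$$\langle n(w_r),\mathbb E_r\bar z_r\rangle\ \begin{cases}\ge c_0&\text{for the largest rule},\\ \le-c_0&\text{for the smallest rule}.\end{cases}$$

*Proof:* See Appendix A. ∎

The largest rule therefore adds an uphill step of order $\sigma_r$ in each round. The downhill step has size about $\gamma_rG$, and the two balance when $G$ is of order $\sigma_r/\gamma_r$.

**Theorem 2.** *Let Assumptions 1–3 hold. There are $\bar\gamma,c,C>0$, depending only on $N,W,\mu,L,B,\rho,\tau,a,a'$, with the following property. If $\gamma_r\le\bar\gamma$ eventually, then for every $w_0$ and all large $r$,*
$$c\,\frac{\sigma_r^2}{\gamma_r^{\,i}}\le\mathbb EF(w_r)-F^*\le C\,\frac{\sigma_r^2}{\gamma_r^{\,i}},\qquad i=\begin{cases}2&\text{largest},\\1&\text{independent},\\0&\text{smallest}.\end{cases} \tag{2}$$

*Proof:* See Appendix B. ∎

The lower bounds hold for every instance that meets the assumptions. The constants are not optimized, and $c$ and $\bar\gamma$ can be very small when $NW$ or $B$ is large. The next subsection obtains exact constants for identical users.

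### B. Exact limits under the $t^2$ power rule

Let $\chi>0$ be the expected average of the $N_0$ largest of $N$ independent standard normal variables. The following assumptions replace Assumptions 1–3.

**Assumption 4.** *(Identical users and power rule):* All $f_{r,j}^k$ equal $F$. The function $F$ is $C^\infty$, its Hessian is bounded and Lipschitz, and $F,G\to\infty$ as $\|w\|\to\infty$. The steps are eventually non-increasing, $\gamma_r=\Theta(1/r)$, and
$$\kappa:=\chi\,\sigma_r/\gamma_r>0 \tag{3}$$
does not depend on $r$.

**Assumption 5.** *(Nondegeneracy):* For some $\mu>0$, we have $\|\nabla^2F\|\ge\mu$ and $\|\nabla^2F\,\nabla F\|\ge\mu G$ wherever $G\le2\kappa$.

Strongly convex losses satisfy Assumption 5 for every $\kappa$. Corollary 6 gives a non-convex class that satisfies it for small $\kappa$.

**Lemma 3.** *Let Assumptions 4 and 5 hold, and use the largest rule. For large $r$, uniformly on $0<G(w_r)\le2\kappa$,*
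$$\mathbb E_r\bar z_r=\frac{\chi\,\nabla G}{\sqrt{b^2+\rho^2}}+\mathcal O(\gamma_r/G). \tag{4}$$

*Proof:* See Appendix C. ∎

The mean motion of the model is thus given by the vector field
$$h=-\nabla F+\alpha\nabla G,\qquad \alpha=\frac{\kappa}{\sqrt{b^2+\rho^2}} .$$
Its zeros form the set
$$\mathcal Z=\Big\{w:\ G>0,\ \ b>0,\ \ \nabla^2F\,n=b\,n,\ \ G=\frac{\kappa b}{\sqrt{b^2+\rho^2}}\Big\}. \tag{5}$$
Call $w\in\mathcal Z$ a *second-order point* if $x^T(\nabla^2F-\alpha\nabla^2G)x\ge0$ for all $x\perp n$.

**Theorem 4.** *Let Assumptions 4 and 5 hold, and use the largest rule from any $w_0$.*

*(i) Almost surely, $(w_r)$ is bounded and all its limit points lie in $\mathcal Z$.*

*(ii) If $\rho=0$, then $\mathcal Z$ is the set of Karush–Kuhn–Tucker (KKT) points of*
$$\min_wF(w)\quad\text{subject to}\quad\|\nabla F(w)\|\ge\kappa, \tag{6}$$
*and $\|\nabla F(w_r)\|\to\kappa$ almost surely. If $\rho>0$, then $\mathcal Z$ is the set of critical points in $\{G>0\}$ of*
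$$F(w)+\frac1\rho\int_{G(w)}^{\infty}\sqrt{(\kappa^2-x^2)_+}\,dx . \tag{7}$$

*(iii) If $\mathcal Z$ is finite, then $w_r$ converges almost surely to a second-order point.*

*Proof:* See Appendix D. ∎

The scheduler acts as a constraint that forbids small gradients, and noisy reports soften the constraint into a penalty. For $G\ll\kappa$, the function (7) is approximately $F-(\kappa/\rho)G$ plus a constant. This is the first-order sharpness-aware objective [9] with a negative radius.

**Corollary 5.** *Let $F$ be a quadratic whose Hessian has distinct positive eigenvalues. Let $L$ be the largest, with unit eigenvector $v_1$. Under Assumption 4 and the largest rule, almost surely,*
$$w_r\to w^*\pm\frac{\kappa}{\sqrt{L^2+\rho^2}}\,v_1,\qquad F(w_r)-F^*\to\frac{\kappa^2L}{2(L^2+\rho^2)}, \tag{8}$$
*where the sign is random.*

*Proof:* See Appendix E. ∎

For $\rho=0$ the excess loss is $\kappa^2/(2L)$, which decreases with the curvature. Problem (6) should therefore favor sharp minima when the minimizers are not isolated.

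To state this, call $F$ *Morse–Bott* if its critical set is a finite disjoint union of compact submanifolds, with the Hessian invertible on their normal spaces. Let $\lambda_{\max}$ denote the largest Hessian eigenvalue.

**Corollary 6.** *Let $\rho=0$, and let $F$ be Morse–Bott and as in Assumption 4. Then Assumption 5 holds for all small $\kappa$. Suppose that second-order points $w_\kappa$ converge to $p$ along a sequence $\kappa\to0$. Then $p$ is a local minimizer of $F$. If $\lambda_{\max}(p)$ is simple, the restriction of $\lambda_{\max}$ to the critical manifold has zero gradient and negative semidefinite Hessian at $p$.*

*Proof:* See Appendix E. ∎

If that Hessian is nonsingular, $p$ is a locally sharpest minimizer.

## IV. Examples and Design Consequences

This section is analytical, and no simulations are reported.

### A. A scalar example

Take $W=1$, $N=2$, $N_0=1$, $F=Lw^2/2$ and $\rho=\tau=0$. Use one local step, with constant $\sigma$ and constant $\gamma<1/L$. The largest rule gives
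$$|w_{r+1}|=(1-\gamma L)\max_k|w_r+\sigma z_r^k| .$$
The maximum of two independent standard normals has mean $1/\sqrt\pi$. Hence $\mathbb E_r|w_{r+1}|\ge(1-\gamma L)(|w_r|+\sigma/\sqrt\pi)$, and
$$\liminf_r\mathbb Ew_r^2\ge\frac{(1-\gamma L)^2\sigma^2}{\pi\gamma^2L^2}.$$
Random scheduling gives the limit $(1-\gamma L)^2\sigma^2/[\gamma L(2-\gamma L)]$.

### B. Numbers of users and parameters

For the choice $N=25$, $N_0=15$ in [1], $\chi\approx0.62$. If $N\to\infty$ with $N_0/N\to q\in(0,1)$, then $\chi\to\phi(x_q)/q>0$, where $x_q$ is the upper $q$-quantile of the normal law. Adding users at a fixed participation ratio therefore does not remove the error (8).

That error is also independent of $W$. By comparison, random scheduling on a quadratic with a small constant step and no UL noise has error about $W\sigma^2/(4N_0\gamma)$. Comparing the two expressions suggests, as a rough guide only, that the selection effect dominates once $\gamma L\lesssim N_0/W$. It may thus be invisible in short experiments with large models.

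### C. Transmit power

Consider identical strongly convex users with exact gradients and a fixed number of local steps. Let the learning rate be $\beta_0/(t+\beta_1)$, and let $\sigma_r^2\propto r^{-p}$, where $p\ge0$ and $\beta_0>p/(2\mu)$. Theorem 2 gives Table II.

**TABLE II.** Error under SNR growth $r^p$.

| Scheduler | Excess loss | Tends to zero iff | Is $\mathcal O(1/r)$ iff |
|---|---|---|---|
| Largest | $\Theta(r^{2-p})$ | $p>2$ | $p\ge3$ |
| Independent | $\Theta(r^{1-p})$ | $p>1$ | $p\ge2$ |
| Smallest | $\Theta(r^{-p})$ | $p>0$ | $p\ge1$ |

### D. Removing the effect

Under the hypotheses of Theorem 2, two changes remove the extra factor $1/\gamma_r$.

1) The BS can rank users by the scores of the previous round. This is an independent rule, so (2) holds with $i=1$.

2) Users can upload their differences, as in [2], [5], and the BS can add their average to its own copy of $w_r$. With the UL noise of (1), the error is then $\mathcal O(\sigma_r^2(1+\tau^2/\gamma_r))$ for all three schedulers (Appendix B).

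## V. Conclusion

When full models are uploaded, scheduling by update norm turns zero-mean DL noise into a drift. For strongly convex losses with small steps and $\mathcal O(\sigma)$ gradient deviations, it multiplies the error floor by a factor of order $1/\gamma$. For identical users with a nondegenerate loss, under the $t^2$ power rule and exact reports, it replaces the learning problem by the constrained problem (6). The exact limit remains open when the link noise vanishes and the heterogeneity stays fixed.

## Appendices

Within a round we drop $r$ and write $w=w_r$, $w^+=w_{r+1}$. Positive constants $c,C$ may change between lines. We use the following objects.

- $R$ is one plus the norm of the vector of all Gaussian variables of the round. All its exponential moments are finite.
- For a unit vector $v$, $\mathcal E(v,M)$ is the event that $\|z^0\|\le1$ and that $\|z^k-Mv\|\le1$, $|\nu^k|\le1$ for all users $k$. Its probability is positive and independent of $v$.
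- $T(x)$ is the result of the round's local steps applied to $F$ from $x$, and $D(x)=(x-T(x))/\gamma$.

If $H_j$ are the Hessians along a user's local path, the Jacobian of its normalized update with respect to its starting point is
$$J=\sum_j\frac{\eta_j}{\gamma}H_j(I-\eta_{j-1}H_{j-1})\cdots(I-\eta_0H_0)=\sum_j\frac{\eta_j}{\gamma}H_j+\mathcal O(\gamma). \tag{9}$$

### A. Proof of Lemma 1

Assume $\gamma L\le1/2$. A gradient step on $F$ is then nonexpansive and does not increase $G$. The path of user $k$ stays within $\sigma\|z^k\|+\gamma B\sigma$ of the noiseless path, which stays within $\gamma G$ of $w$. Therefore
$$\|u^k-D(w)\|\le\sigma(L\|z^k\|+2B), \tag{10}$$
$$\|D(w)-\nabla F(w)\|\le L\gamma G,\qquad\|\nabla F(T(w))-\nabla F(w)\|\le L\gamma G. \tag{11}$$

Consider the largest rule. Fix $k$, write $z^k=tn+z^\perp$ with $z^\perp\perp n$, and condition on everything except $t$. Put $t_1=4(L+2B+\rho)/\mu$ and let $M>t_1$.

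If $|t|\le M$ and $\|z^\perp\|\le M$, then (10) and (11) give
$$\|u^k/G-n\|\le L\gamma+(2LM+2B)/K .$$
Given $M$, take $K$ large and $\bar\gamma$ small. By (9), on this region,
$$\frac1\sigma\frac{\partial s^k}{\partial t}=\Big\langle\frac{u^k}{\|u^k\|},Jn\Big\rangle\ge\frac\mu2. \tag{12}$$

User $k$ is scheduled if its score exceeds the $N_0$-th largest of the other scores, and is not scheduled if its score is lower. So when $\|z^\perp\|\le M$, there is $t_0\in[-M,M]$ such that it is scheduled for $t\in(t_0,M)$ and not for $t\in(-M,t_0)$. Since $\phi'(t)=-t\phi(t)$,
$$\int t\,\mathbf 1\{k\in\mathcal N\}\phi(t)\,dt\ge\phi(t_0)-2\phi(M).$$
When $\|z^\perp\|>M$, the integral is at least $-1$.

Let $\mathcal A$ be the event that $z^\perp$, the other users' vectors $z^j$, and all $\nu^j$ have norm at most one. Its probability $p_0>0$ depends only on $N,W$. On $\mathcal A$, at $t=0$, all scores are within $\sigma(L+2B+\rho)$ of $\|D(w)\|$, by (10). Then (12) gives $|t_0|\le t_1$. Consequently
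$$\mathbb E_r[t\,\mathbf 1\{k\in\mathcal N\}]\ge p_0\phi(t_1)-2\phi(M)-\mathbb P(\|z^\perp\|>M).$$

Choose $M$ so that the right side is at least $c_0=p_0\phi(t_1)/2$. Summing over $k$ and dividing by $N_0$ proves the first claim. A smallest set is the complement of a largest set of size $N-N_0$, and $\mathbb Et=0$. This proves the second. ∎

### B. Proof of Theorem 2

We decrease $\bar\gamma$ finitely many times and consider only large $r$. By (1) and (10),
$$w^+=T(w)+\sigma\delta,\qquad\delta=\bar z+\tau_rz^0+\gamma\varepsilon,\qquad\|\varepsilon\|\le L\max_{k\ge1}\|z^k\|+2B. \tag{13}$$

We use the following elementary fact, valid when $\sum\gamma_r=\infty$ and $0<A\gamma_r\le1$:
$$x_{r+1}\le(1-A\gamma_r)x_r+A'\gamma_r\quad\Longrightarrow\quad\limsup x_r\le A'/A. \tag{14}$$
The same holds with both inequalities reversed and $\liminf$.

*1) One-round estimates.* Let $d=\sqrt{F-F^*}$ and $d_r=d(w_r)$. Since $2\mu d^2\le G^2\le2Ld^2$, away from $w^*$ we have
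$$\sqrt{\mu/2}\le\|\nabla d\|\le\sqrt{L/2},\qquad\|\nabla^2d\|\le L/d.$$
It follows that, for all $x$ and all $y\ne w^*$,
$$|d(y+x)-d(y)-\langle\nabla d(y),x\rangle|\le C\|x\|^2/d(y). \tag{15}$$
Indeed, use Taylor's theorem if $\sqrt{2L}\,\|x\|\le d(y)$, and the Lipschitz bound otherwise.

Fix $\mu'\in(a,\mu)$. One gradient step multiplies $d^2$ by at most $1-2\mu\eta(1-L\eta/2)$. Together with $\|T(w)-w\|\le\gamma G$, this gives
$$(1-L\gamma)d(w)\le d(T(w))\le(1-\mu'\gamma)d(w). \tag{16}$$
The same bounds hold with $\|\cdot-w^*\|$ in place of $d$.

Apply (15) at $y=T(w)$ with $x=\sigma\delta$, and use (11). This yields
$$\mathbb E_rd(w^+)-d(y)=\sigma\frac{G(w)}{2d(y)}\langle n,\mathbb E_r\bar z\rangle+\mathcal O\big(\gamma\sigma+\sigma^2/d(w)\big).$$
By Lemma 1, there are $K_1,c_1>0$ such that, whenever $d(w)\ge K_1\sigma$,
$$\mathbb E_rd(w^+)-d(T(w))\ \begin{cases}\ge c_1\sigma&\text{largest},\\ \le-c_1\sigma&\text{smallest}.\end{cases} \tag{17}$$

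Finally, choose a unit vector $v$ with $\langle v,T(w)-w^*\rangle\ge0$. On $\mathcal E(v,M)$, equation (13) gives $\langle v,w^+-w^*\rangle\ge\sigma(M/2-C)$. Taking $M$ large shows that, for every $w$ and every scheduler,
$$\mathbb P_r\big(d(w^+)\ge(K_1+1)\sigma\big)\ge c. \tag{18}$$

*2) Largest rule.* By (13), (16) and Minkowski's inequality,
$$(\mathbb Ed_{r+1}^2)^{1/2}\le(1-\mu'\gamma_r)(\mathbb Ed_r^2)^{1/2}+C\sigma_r.$$
Multiply by $\gamma_{r+1}/\sigma_{r+1}\le(1+a\gamma_r)\gamma_r/\sigma_r$ and apply (14). This proves the upper bound.

For the lower bound, let $V_r=(d_r-K_1\sigma_r)_+$. Then
$$\mathbb E_rV_{r+1}\ge(1-L\gamma_r)V_r+c\sigma_r .$$
When $d_r\ge K_1\sigma_r$, this follows from (16) and (17), provided $L\bar\gamma K_1\le c_1/2$. Otherwise it follows from (18). Multiply by $\gamma_{r+1}/\sigma_{r+1}\ge(1-a'\gamma_r)\gamma_r/\sigma_r$ and apply the reversed form of (14). We obtain $\mathbb EV_r\ge c\sigma_r/\gamma_r$ for large $r$, and $\mathbb Ed_r^2\ge(\mathbb EV_r)^2$.

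*3) Smallest rule.* The lower bound is (18). For the upper bound we use an exponential drift argument, as in [11]. Put
$$X_r=d_r/\sigma_r,\qquad Y_r=\big(d_{r+1}-d(T(w_r))\big)/\sigma_{r+1}.$$
By (16) and $a<\mu'$, we have $X_{r+1}\le X_r+Y_r$. Also $|Y_r|\le CR$, and $\mathbb E_rY_r\le-c_1$ when $X_r\ge K_1$.

For a small fixed $\theta>0$, it follows that $\mathbb E_re^{\theta Y_r}\le1-\theta c_1/2$ when $X_r\ge K_1$. Hence
$$\mathbb Ee^{\theta X_{r+1}}\le(1-\theta c_1/2)\,\mathbb Ee^{\theta X_r}+C.$$
These expectations are finite because each $w_r$ has Gaussian tails. Thus $\limsup\mathbb EX_r^2\le C$.

*4) Independent rule.* Now $\mathbb E_r\bar z=0$, so
$$\mathbb E_r\|w^+-w^*\|^2=\|T(w)-w^*\|^2+2\sigma\gamma\langle T(w)-w^*,\mathbb E_r\varepsilon\rangle+\sigma^2\mathbb E_r\|\delta\|^2.$$
The middle term has absolute value at most $(\mu'-a)\gamma\|w-w^*\|^2+C\gamma\sigma^2$. Since $\mathbb E_r\|\bar z+\tau_rz^0\|^2\ge W/N$, we have $c\le\mathbb E_r\|\delta\|^2\le C$. Apply both forms of (14) to $\gamma_r\sigma_r^{-2}\,\mathbb E\|w_r-w^*\|^2$. This proves (2) with $i=1$.

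*5) Uploads of differences.* In this case (13) holds without the term $\bar z$. The calculation in part 4 applies to every scheduler, with $\mathbb E_r\|\delta\|^2\le C(\tau^2+\gamma^2)$. Normalizing by $\sigma_r^2(1+\tau^2/\gamma_r)$ gives the bound in Section IV-D. ∎

### C. Proof of Lemma 3

Put $H=\nabla^2F(w)$ and $\epsilon=\gamma/G$. Recall that $\sigma$ is a fixed multiple of $\gamma$, and note that $\gamma\le2\kappa\epsilon$.

We have $u^k=D(w+\sigma z^k)$ and $D(w)=\nabla F(w)+\mathcal O(\gamma G)$. By (9) and the Lipschitz Hessian, the Jacobian of $D$ on the segment from $w$ to $w+\sigma z^k$ is bounded and equals $H+\mathcal O(\gamma R)$. Hence
$$u^k-D(w)=\sigma Hz^k+\mathcal O(\sigma\gamma R^2),\qquad\|u^k-D(w)\|\le C\sigma R.$$
For all $x$ and all $y\ne0$,
$$0\le\|y+x\|-\|y\|-\frac{\langle y,x\rangle}{\|y\|}\le\frac{\|x\|^2}{2\|y\|}.$$
Taking $y=D(w)$ gives
$$\frac{s^k-\|D(w)\|}{\sigma}=\ell_k+\mathcal O(\epsilon R^2),\qquad\ell_k=\langle\nabla G,z^k\rangle+\rho\nu^k. \tag{19}$$

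The $\ell_k$ are independent centered normals with variance $b^2+\rho^2\ge\mu^2$. Moreover, $z^k-\ell_k\nabla G/(b^2+\rho^2)$ is centered and independent of all $\ell_j$. Ranking by the $\ell_k$ would therefore give exactly the first term of (4).

By (19), the two rankings can differ only if $|\ell_j-\ell_k|\le C\epsilon R^2$ for some $j\ne k$. For such a pair, let $t=(\ell_j-\ell_k)/\sqrt{2(b^2+\rho^2)}$. This is one standard coordinate of the round's Gaussian vector. Thus $R\le|t|+R'$, where $R'$ is independent of $t$ and has bounded moments.

The event in question implies $|t|\le C\epsilon R'^2$ or $|t|\ge c/\epsilon$. The expectation of $R$ on the first set is $\mathcal O(\epsilon)$, by integrating over $t$. On the second it is $\mathcal O(\epsilon)$, by Markov's inequality. Since the two selected averages differ by at most $2R$, this proves (4). ∎

### D. Proof of Theorem 4

*1) The set $\mathcal Z$.* For $\rho>0$, let $\psi(x)=\sqrt{(\kappa^2-x^2)_+}/\rho$. Where $G>0$, the numbers
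$$G-\alpha b\quad\text{and}\quad G-\psi(G)b \tag{20}$$
both have the sign of $G^2\rho^2-(\kappa^2-G^2)b^2$. Hence $\nabla F=\psi(G)\nabla G$ if and only if $\nabla F=\alpha\nabla G$. This identifies $\mathcal Z$ with the critical points of (7).

For $\rho=0$, a feasible point of (6) has $\nabla F\ne0$. A KKT multiplier must then be positive, so the constraint is active, and the KKT conditions reduce to (5). Thus (ii) follows once (i) is proved.

*2) A Lyapunov function.* Put $\psi_r=\psi$ if $\rho>0$. If $\rho=0$, put
$$\psi_r(x)=\frac{2\kappa}{\mu}\min\Big\{1,\frac{(\kappa-x)_+}{\sqrt{\gamma_r}}\Big\}.$$
With a constant $K$ to be chosen, define
$$P_r(x)=\int_x^\infty\psi_r(y)\,dy,\qquad U_r(w)=F(w)+P_r\big(\max\{G(w),K\gamma_r\}\big).$$
The functions $P_r$ are nonnegative and non-increasing. They are bounded and Lipschitz uniformly in $r$. Also, for large $r$,
$$\sup_w|U_{r+1}(w)-U_r(w)|\le C(\sqrt{\gamma_r}-\sqrt{\gamma_{r+1}}), \tag{21}$$
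which is summable.

On $\{0<G\le2\kappa\}$, let $Q_r=-\langle\nabla F-\psi_r(G)\nabla G,h\rangle$. Expanding gives
$$Q_r=(G-\psi_r(G)b)(G-\alpha b)+(\psi_r(G)+\alpha)\big(Gb-\langle\nabla F,\nabla G\rangle\big). \tag{22}$$

If $\rho>0$, put $Q=Q_r$. Both terms are nonnegative, by (20) and the Cauchy–Schwarz inequality. If $\rho=0$, put
$$Q=\kappa|G-\kappa|+\alpha\big(Gb-\langle\nabla F,\nabla G\rangle\big).$$
In this case $\alpha b=\kappa$. The first term of (22) is at least $\kappa|G-\kappa|$ when $G\ge\kappa$. The same holds when $G\le\kappa-\sqrt\gamma$, because then $\psi_r(G)b\ge2\kappa$. In between, both quantities are $\mathcal O(\sqrt\gamma)$.

In both cases $Q_r\ge Q-C\sqrt\gamma$. The function $Q$ is continuous and nonnegative, and it vanishes exactly on $\mathcal Z$. Since $b\ge\mu$, there are $g_0,q_0>0$ with $Q\ge2q_0$ on $\{0<G\le g_0\}$.

*3) Drift.* Let $\Delta=w^+-w$ and $G^+=G(w^+)$. From (1),
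$$\Delta=-\gamma\nabla F+\sigma(\bar z+\tau_rz^0)+\mathcal O\big(\gamma^2(G+R)\big). \tag{23}$$
In particular $|G^+-G|\le C\gamma(G+R)$. We bound $\Gamma=\mathbb E_rU_r(w^+)-U_r(w)$ for large $r$ in three regions.

*Region $G>2\kappa$.* No set of $N_0$ users has a larger average of $\langle n,z^k\rangle$ than the top $N_0$. So $\langle n,\mathbb E_r\bar z\rangle\le\chi$, and
$$\mathbb E_rF(w^+)-F(w)\le-\gamma G(G-\kappa)+C\gamma^2(1+G^2)\le-\gamma\kappa^2 .$$
The penalty is zero at $w$. It can be positive at $w^+$ only if $G^+<G/2$, which requires $R\ge c/\gamma$. This has probability $\mathcal O(\gamma^2)$. Hence $\Gamma\le-c\gamma$.

*Region $K\gamma\le G\le2\kappa$.* We have
$$G^+\ge\langle n,\nabla F(w^+)\rangle\ge G+\langle\nabla G,\Delta\rangle-C\|\Delta\|^2 .$$
The slope $\psi_r$ is $1/2$-Hölder if $\rho>0$, and $C\gamma^{-1/2}$-Lipschitz if $\rho=0$. In either case,
$$\mathbb E_rP_r(\max\{G^+,K\gamma\})\le\mathbb E_rP_r(G^+)\le P_r(G)-\psi_r(G)\langle\nabla G,\mathbb E_r\Delta\rangle+C\gamma^{3/2}.$$
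By (23) and Lemma 3, $\mathbb E_r\Delta=\gamma h+\mathcal O(\gamma^2/G)$. Adding the change in $F$ gives
$$\Gamma\le-\gamma Q+C_1\gamma^2/G+C\gamma^{3/2},$$
where $C_1$ does not depend on $K$. Fix $K\ge C_1/q_0$. Then $\Gamma\le-q_0\gamma+C\gamma^{3/2}$ if $G\le g_0$, and $\Gamma\le-\gamma Q+C\gamma^{3/2}$ otherwise.

*Region $G<K\gamma$.* The expected change in $F$ is $\mathcal O(\gamma^2)$, and the penalty cannot increase. Choose a unit vector $v$ with $\|\nabla^2F(w)v\|\ge\mu$. On $\mathcal E(v,M)$,
$$G^+\ge\sigma(\mu M-C)-K\gamma-\mathcal O(\gamma^2)\ge(K+1)\gamma$$
for a large fixed $M$. Since $\psi_r\ge c$ near zero, the penalty falls by at least $c\gamma$ on this event. Hence $\Gamma\le-c\gamma$.

*4) Proof of (i).* Let $\tilde Q$ equal $Q$ on $\{g_0<G\le2\kappa\}$ and a small positive constant elsewhere. Every point outside $\mathcal Z$ has a neighborhood on which $\tilde Q$ is bounded away from zero. By (21) and part 3,
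$$\mathbb E_rU_{r+1}(w_{r+1})\le U_r(w_r)-\gamma_r\tilde Q(w_r)+\epsilon_r,$$
where $(\epsilon_r)$ is deterministic and summable. The $U_r$ are uniformly bounded below. By the supermartingale convergence theorem, almost surely $U_r(w_r)$ converges and
$$\sum_r\gamma_r\tilde Q(w_r)<\infty. \tag{24}$$
Since $F\to\infty$ at infinity, the iterates are bounded.

The martingale $\sum_r\sigma_r(\bar z_r-\mathbb E_r\bar z_r+\tau_rz_r^0)$ converges almost surely, because $\sum\sigma_r^2<\infty$. The rest of each increment (23) is $\mathcal O(\gamma_r)$ along almost every path.

Suppose a limit point lies outside $\mathcal Z$, and take a ball around it on which $\tilde Q\ge c$. After each late visit to the concentric ball of half the radius, the iterates stay in the larger ball while $\sum\gamma_r$ increases by a fixed amount. There are infinitely many such visits, which contradicts (24).

*5) Proof of (iii).* The increments tend to zero, so if $\mathcal Z$ is finite the iterates converge to one of its points. We use the following special case of the theorem of Brandière and Duflo [12]; see also [13, Sec. 4].

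> Let $x_{r+1}=x_r+\gamma_r(h(x_r)+\xi_{r+1}+e_{r+1})$ be adapted, with $\gamma_r=\Theta(1/r)$. Let $h$ be smooth near a zero $x^\circ$ at which its Jacobian has an eigenvalue with positive real part. Suppose that, almost surely on $\{x_r\to x^\circ\}$: $\mathbb E_r\xi_{r+1}=0$; $\mathbb E_r\|\xi_{r+1}\|^4$ is bounded; the conditional covariance of $\xi_{r+1}$ is eventually at least $cI$; and $\sum\|e_r\|^2<\infty$. Then $\mathbb P(x_r\to x^\circ)=0$.

Near a point of $\mathcal Z$, take $\xi_{r+1}=(\Delta-\mathbb E_r\Delta)/\gamma$. Lemma 3 gives $e_{r+1}=\mathcal O(\gamma_r)$, and (23) bounds the fourth moment. For each unit vector $v$ and a large fixed $M$, we have $\pm\langle v,\Delta\rangle\ge\gamma$ on $\mathcal E(\pm v,M)$. This bounds the covariance below.

It remains to show that the Jacobian of $h$ has a positive eigenvalue at every point of $\mathcal Z$ that is not second-order. Put
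$$A=\nabla^2F-\alpha\nabla^2G,\qquad\Pi=I-\frac{b^2}{b^2+\rho^2}nn^T .$$
Differentiating $h$ and using $\nabla G=bn$ gives
$$\nabla h=-\nabla^2F+\alpha\Pi\nabla^2G=-\Pi A-\frac{b^3}{b^2+\rho^2}nn^T.$$

Suppose $x^TAx<0$ for some $x\perp n$. If $\rho=0$, the space $n^\perp$ is invariant under $\nabla h$. The restriction is the symmetric map $-\Pi A\Pi$, which has a positive eigenvalue.

If $\rho>0$, then $\Pi$ is positive definite and $\nabla h=-\Pi A_1$, where $A_1=A+b^3\rho^{-2}nn^T$. This matrix is similar to $-\Pi^{1/2}A_1\Pi^{1/2}$, which has a positive eigenvalue because $x^TA_1x<0$. ∎

### E. Proofs of Corollaries 5 and 6

*Corollary 5.* Let the Hessian $H$ have eigenvalues $a_i$ and unit eigenvectors $v_i$, with $a_1=L$. By (5), $\mathcal Z$ consists of the $2W$ points
$$w^*\pm\frac{\kappa\,v_i}{\sqrt{a_i^2+\rho^2}}.$$
At such a point, $\alpha=G/a_i$ and $\nabla^2G=(H^2-a_i^2v_iv_i^T)/G$. For $i\ne1$,
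$$v_1^T(H-\alpha\nabla^2G)v_1=L-L^2/a_i<0.$$
Theorem 4(iii) therefore leaves only $i=1$. ∎

*Corollary 6.* Near a critical manifold, write $w=\varphi(x)+E(x)y$. Here $\varphi$ is a chart of the manifold, and the columns of $E(x)$ form an orthonormal basis of the normal space. Let $H_x$ be the Hessian at $\varphi(x)$ restricted to that space. It is invertible, and
$$\nabla F=EH_xy+\mathcal O(\|y\|^2),\qquad\nabla^2F\,\nabla F=EH_x^2y+\mathcal O(\|y\|^2).$$
Since $G\to\infty$ at infinity, the set $\{G\le2\kappa\}$ shrinks to the critical set as $\kappa\to0$. Compactness now gives Assumption 5 for small $\kappa$.

Near $p$, substitute $y=\kappa H_x^{-1}\zeta$. As $\kappa\to0$,
$$\frac{F-F(p)}{\kappa^2}\to\frac12\zeta^TH_x^{-1}\zeta,\qquad\frac{G^2}{\kappa^2}\to\|\zeta\|^2,$$
in $C^2$ on compact sets of $(x,\zeta)$. Since $G(w_\kappa)=\kappa$, the coordinates of $w_\kappa$ are bounded. Along a subsequence they converge to $(x_0,\zeta_0)$, with $\varphi(x_0)=p$ and $\|\zeta_0\|=1$.

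At a second-order point, the restriction of $F$ to $\{G=\kappa\}$ has zero gradient and positive semidefinite Hessian, and the multiplier is positive. These properties do not depend on coordinates. The limiting constraint $\|\zeta\|^2=1$ is regular, so they pass to the limit, with a nonnegative multiplier.

Varying $\zeta$ alone shows that $\zeta_0$ is an eigenvector for the smallest eigenvalue of $H_{x_0}^{-1}$. The sign of the multiplier makes that eigenvalue nonnegative, and invertibility makes it positive. So $H_{x_0}$ is positive definite, $p$ is a local minimizer, and $\zeta_0$ is a top eigenvector of $H_{x_0}$.

If the top eigenvalue is simple, extend $\zeta_0$ to a smooth unit eigenvector $\zeta(x)$. On the graph of $\zeta$, the limiting objective equals $1/(2\lambda_{\max}(\varphi(x)))$. This function has zero gradient and positive semidefinite Hessian at $x_0$, which proves the claim. ∎
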